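\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RD}{\mathbb{R}^{\mathcal{D}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}

\title{Optimal Data Augmentation for Diffusion Maps\\ on Group-Invariant Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this article, we determine how much data augmentation is needed for manifold learning under a compact connected Lie group $K$.
Given $N$ samples from a $d$-dimensional manifold, the $K$-invariant graph Laplacian of Hoyos and Kileel integrates over the whole orbit of every sample and converges at the rate $N^{-2/(q+6)}$, where $q=d-\dim K$.
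We prove that if only $m$ points of each orbit are used, chosen in any data-dependent way, then the best possible rate is exactly $N^{-2/(q+6)}+(Nm)^{-2/d}\log(Nm)$.
Thus no augmentation scheme improves on the $K$-invariant graph Laplacian, and a single point per orbit matches it if and only if $\dim K\le 5$.
The optimal rate is attained by moving the points along their orbits so as to minimize the total edge weight of the graph.
For $\dim K\le5$, which covers $\operatorname{SO}(2)$ and $\operatorname{SO}(3)$, the resulting ordinary $N\times N$ graph Laplacian also reproduces every eigenvalue of the $K$-invariant one up to any prescribed power of $1/N$.
The main tool is an existence theorem for designs of optimal size in which each point is confined to a prescribed orbit.
\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_N$ be sampled uniformly from a $d$-dimensional manifold $\M\subseteq\RD$. Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} join two samples $x,y$ by an edge of weight
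\[ W(x,y)=\exp(-|x-y|^2/\eps), \]
and use the Laplacian of this graph as a proxy for the Laplace--Beltrami operator $\Delta_\M$. The pointwise error is $O(\eps+N^{-1/2}\eps^{-d/4-1/2})$ \cite{Singer}, which is $O(N^{-2/(d+6)})$ at the best bandwidth.

Suppose now that $\M$ is invariant under a known compact group $K$ of dimension $k$, as happens for rotated images and volumes in electron microscopy. Hoyos and Kileel \cite{HK} add the entire orbit of each sample to the graph. They show that $d$ is then replaced by $q=d-k$ in the rate, and they diagonalize the resulting infinite-dimensional operator $L_N$ using the irreducible representations of $K$. The case of $\operatorname{SO}(2)$ is due to Landa and Shkolnisky \cite{LS}. Parallel results appear in \cite{RHCKS}, and other invariant kernels are treated in \cite{Vigder}. The motivation in \cite{HK} for integrating over $K$ is the expense of augmenting with finitely many points, while the size of the representations is listed there as a remaining difficulty. This leaves two questions. Can a different augmentation converge faster than $L_N$? And how many points per orbit does it take to match $L_N$?

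Existing work on finite augmentation suggests that the second answer is about $\eps^{-k/2}=N^{k/(q+6)}$, the number of points needed to resolve one orbit. For projection estimators, Tahmasebi, Weber and Jegelka \cite{TWJ} recover the benefit of full augmentation from a random set of group elements whose size is the ratio between the dimension of the feature space and that of its invariant part. At our resolution this ratio is of order $\eps^{-k/2}$. Klinteb\"ack, Ortner and Silberman \cite{KOS} use quadrature rules on the group, and note that degree $t$ costs order $t^3$ nodes on $\operatorname{SO}(3)$. Both schemes apply the same group elements to every sample.

We answer both questions, allowing the group elements to depend on the data. The main result is Theorem \ref{thm:rate}: with $m$ points per orbit, the optimal error is of order
\begin{equation}\label{eq:rate}
r_N=N^{-2/(q+6)}+(Nm)^{-2/d}\log(Nm).
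\end{equation}
So the rate of \cite{HK} cannot be improved by any augmentation, and the number of points per orbit needed to reach it is
\[ m\asymp\max\left\{1,\;N^{(k-6)/(q+6)}(\log N)^{d/2}\right\}. \]
For $k\le5$ no points have to be added at all, since it is enough to replace each sample by one transformed copy. For $k=6$ this fails by a logarithm. The copies are chosen to make the total affinity as small as possible, which is the opposite of aligning the data. Theorem \ref{thm:rep} shows that the resulting finite graph reproduces $L_N$ to any polynomial order in $\eps$, and that it also reproduces the whole spectrum if $k\le 5$ or the action is free.

The construction rests on Theorem \ref{thm:design}, which produces equal-weight quadrature rules of bandwidth $t$ with $O(t^d)$ nodes, each node lying on a prescribed orbit. Without this constraint, such rules are due to Bondarenko, Radchenko and Viazovska \cite{BRV} on spheres and to Gariboldi and Gigante \cite{GG} on manifolds, and we use their degree argument. The new difficulty is that the nodes cannot move across orbits, so the quadrature error must be controlled by derivatives along the orbits alone. We achieve this with a Steinitz rearrangement.

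\section{Setting}
Let $\M\subseteq\RD$ be a compact connected smooth $d$-dimensional manifold without boundary. Let $\sigma$ be its normalized volume and $\Delta_\M\ge0$ its Laplace--Beltrami operator. Let $K\subseteq\operatorname{SO}(\mathcal D)$ be a compact connected group preserving $\M$, with Lie algebra $\mathfrak k$ and Haar probability measure $d\kappa$. We assume $k=\dim K\ge1$ and $q=d-k\ge1$. As in \cite{HK}, the action is generically free: the open set $\M'$ of points with trivial stabilizer has full measure. The samples $x_1,\dots,x_N$ are independent with law $\sigma$. Throughout,
\[ h=\sqrt\eps,\qquad T=\sqrt{\eps^{-1}\log(1/\eps)}. \]
We write $|\cdot|$ for the Euclidean and Frobenius norms, and $B(x,r)=\{y\in\M:|x-y|<r\}$. The $C^s$ norm of a function on $\RD$ is defined through the operator norms of its derivatives, so it is $K$-invariant. Constants $c,C>0$ may change from line to line and never depend on $N$, $m$ or $\eps$.

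For a probability measure $\mu$ on $\M$, put
\[ u_\mu(x)=\int W(x,y)\,d\mu(y),\qquad \LL_\mu f(x)=\frac{4}{\eps\,u_\mu(x)}\int W(x,y)\big(f(x)-f(y)\big)\,d\mu(y). \]
If $\mu$ has finite support, then on that support $\frac\eps4\LL_\mu$ is the usual normalized graph Laplacian $I-D^{-1}W$. At other points it is the usual out-of-sample extension.

An \emph{augmentation} is a measure $\mu=\frac1N\sum_j\mu_j$, where $\mu_j$ is a probability measure on the orbit $Kx_j$ that may depend on all of the data. It has \emph{size} $m$ if each $\mu_j$ is supported on at most $m$ points, and $m=\infty$ means no restriction. It is \emph{unweighted} if $\mu_j=\frac1m\sum_{a=1}^m\delta_{\kappa_{ja}x_j}$. The full augmentation is
\[ \mu_K=\frac1N\sum_{j=1}^N\int_K\delta_{\kappa x_j}\,d\kappa. \]
In the notation of \cite[Theorem 4.2]{HK}, we have $\LL_{\mu_K}f(\kappa x_i)=\frac4\eps(L_Ng)(i,\kappa)$. That theorem applies at every point of a typical sampled orbit. Accordingly, we define
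\[ e_\mu(x)=\sup_{\kappa\in K}\ \sup_{\|f\|_{C^4}\le1}\big|\LL_\mu f(\kappa x)-\Delta_\M f(\kappa x)\big|, \]
and we let $\Err(\mu)$ be the least $\delta$ such that $e_\mu(x_i)\le\delta$ for at least $N/2$ indices $i$.

The operator $\LL_\mu$ is governed by the moments
\[ M^\mu_\alpha(x)=h^{-d}\int\Big(\frac{y-x}{h}\Big)^\alpha W(x,y)\,d\mu(y). \]
Indeed, let $A\ge1$ be an integer and $\eps\le1$. If $M_0^\mu(x)\ge c$ and $|M^\mu_\alpha(x)|\le C$ for $|\alpha|\le2A+2$, then Taylor's theorem gives
\[ \LL_\mu f(x)=-4\sum_{1\le|\alpha|\le2A+1}h^{|\alpha|-2}\,\frac{\partial^\alpha f(x)}{\alpha!}\,\frac{M^\mu_\alpha(x)}{M^\mu_0(x)}+O\big(\eps^A\|f\|_{C^{2A+2}}\big). \]
Hence any two measures $\mu,\mu'$ with these bounds satisfy
\begin{equation}\label{eq:compare}
|\LL_\mu f(x)-\LL_{\mu'}f(x)|\le C\Big(h^{-1}\max_{|\alpha|\le2A+1}|M^\mu_\alpha(x)-M^{\mu'}_\alpha(x)|+\eps^A\Big)\|f\|_{C^{2A+2}}.
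\end{equation}
For $\mu=\sigma$, the classical expansions \cite{CL,Singer} state that, uniformly on $\M$ and with $a_0=\pi^{d/2}/\mathrm{Vol}(\M)$,
\begin{equation}\label{eq:classical}
M_0^\sigma=a_0+O(\eps),\qquad M^\sigma_\alpha=O(1),\qquad \LL_\sigma f=\Delta_\M f+O(\eps\|f\|_{C^4}).
\end{equation}

For a compact invariant set $\Omega\subseteq\M$, put $p(\Omega)=q$ if $\Omega\subseteq\M'$ and $p(\Omega)=d$ otherwise. With $p=p(\Omega)$, we have for all $x\in\Omega$, $y\in\RD$ and $r\le1$ that
\begin{equation}\label{eq:tube}
\int_Ke^{-|\kappa x-y|^2/r^2}d\kappa\le Cr^{d-p},\qquad \sigma\big(K B(x,r)\big)\ge cr^p.
\end{equation}
The first bound is trivial if $p=d$. If $p=q$, it holds because $|\kappa x-\lambda x|\ge c|\kappa-\lambda|$ for $x\in\Omega$, by compactness. Integrating it over $y\in KB(x,r)$ gives the second bound.

\begin{lemma}\label{lem:conc}
Fix a multi-index $\alpha$ and a compact invariant set $\Omega$. Let $p=p(\Omega)$ and $h\le1/2$.
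\begin{enumerate}
\item[(a)] If $Nh^{p+1}\ge1$, then $\sup_\Omega|M_\alpha^{\mu_K}-M_\alpha^\sigma|\le h^{1/4}$ with probability at least $1-Ce^{-c/\sqrt h}$.
\item[(b)] If $x\in\M'$ and $Nh^q\ge1$, then $\mathbb E\big[\,|M_\alpha^{\mu_K}(x)-M_\alpha^\sigma(x)|\ \big|\ x_1=x\big]\le C_x(Nh^q)^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $x\in\Omega$, the moment $M^{\mu_K}_\alpha(x)$ is the average of $N$ independent copies of a variable $Z$ with mean $M_\alpha^\sigma(x)$. We have $\mathbb E|Z|\le C$, and $|Z|\le Ch^{-p}$ by \eqref{eq:tube}, so $\mathbb EZ^2\le Ch^{-p}$. Taking $\Omega=Kx$ gives (b), since the first sample contributes $O(1/(Nh^q))$. For (a), Bernstein's inequality bounds the probability of a deviation larger than $h^{1/4}/2$ by $2\exp(-cNh^{p+1/2})$. Both moments are $Ch^{-d-1}$-Lipschitz in $x$, so a union bound over a net of size polynomial in $1/h$ finishes the proof.
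\end{proof}

\section{Designs on prescribed orbits}
Let $\Pi_t$ be the real span of the eigenfunctions of $\Delta_\M$ with eigenvalue at most $t^2$. An \emph{$r$-partition} is a partition of $\M$ into invariant Borel cells $Q$, each having a center $z$ with $KB(z,r/2)\subseteq Q\subseteq KB(z,r)$. To obtain one, take a maximal family of orbits at mutual distances at least $r$, and assign every orbit to a nearest member of the family. In this section the points $x_j$ are deterministic and may be repeated.

\begin{theorem}\label{thm:design}
There are constants $\eta,C_0>0$, depending only on $\M$ and $K$, with the following property. Let $t\ge C_0$ and $n\ge C_0t^d$. Let $x_1,\dots,x_n\in\M$, and suppose that the number $n_Q$ of these points in each cell $Q$ of some $(\eta/t)$-partition satisfies
\[ \tfrac14\sigma(Q)\le n_Q/n\le4\sigma(Q). \]
Then there exist $\lambda_1,\dots,\lambda_n\in K$ such that
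\[ \sum_{j=1}^nP(\lambda_jx_j)=\sum_{j=1}^n\int_KP(\kappa x_j)\,d\kappa\qquad\text{for all }P\in\Pi_t. \]
\end{theorem}

The proof uses neither generic freeness nor $q\ge1$. For $\operatorname{SO}(d+1)$ acting on $S^d$ there is a single cell, and the statement becomes the theorem of \cite{BRV}, in which the order $t^d$ is optimal \cite{DGS}.

We need one known estimate, from \cite{FM} and \cite[Theorems 8 and 10]{GG}. Let $\Phi_t$ be the kernel of $H(\sqrt{\Delta_\M}/t)$, where $H$ is smooth, even, compactly supported and equal to $1$ on $[-1,1]$. Then $P=\int\Phi_t(\cdot,y)P(y)\,d\sigma(y)$ for $P\in\Pi_t$, and for $t\ge1$ and $j\ge0$,
\begin{equation}\label{eq:kernel}
|\nabla_x^j\Phi_t(x,y)|\le C_j\,t^{d+j}(1+t|x-y|)^{-d-2}.
\end{equation}
(The orientability assumed in \cite{GG} is removed by passing to the double cover.)

\begin{proof}
The space $\Pi_t$ is $K$-invariant, and the desired identity always holds for invariant $P$. So it suffices to arrange that $\sum_jP(\lambda_jx_j)=0$ for all $P$ in
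\[ V=\Big\{P\in\Pi_t:\int_KP(\kappa x)\,d\kappa=0\text{ for all }x\Big\}. \]
We will choose a small $\eta\le1/3$, then a small $\tau\le\eta/8$, and finally a large $C_0$. The constants $c,C$ below do not depend on these choices. \\

\noindent\underline{Step 1: A norm on $V$.} For a matrix $X$ and a point $x$, let $\|X\|_x=(|X|^2+t^2|Xx|^2)^{1/2}$. Then
\begin{equation}\label{eq:temperate}
\|X\|_y\le(1+t|x-y|)\|X\|_x.
\end{equation}
For $X\in\mathfrak k$ and $P\in V$, the function $XP(x)=\frac{d}{da}P(e^{aX}x)|_{a=0}$ belongs to $\Pi_t$. Define
\[ g_P(x)=\max_{X\in\mathfrak k,\ \|X\|_x\le1}XP(x),\qquad g_P^*(x)=\int\frac{t^d\,g_P(y)}{(1+t|x-y|)^{d+1}}\,d\sigma(y),\qquad \|P\|=\int g_P\,d\sigma. \]
If $\|P\|=0$, then $P$ is invariant because $K$ is connected, and so $P=0$. Thus $\|\cdot\|$ is a norm on $V$. From the definition,
\begin{equation}\label{eq:star}
\int g_P^*\,d\sigma\le C\|P\|,\qquad g_P^*(y)\le(1+t|x-y|)^{d+1}g_P^*(x).
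\end{equation}
Extend functions to a tubular neighborhood of $\M$ by the nearest-point projection, which commutes with $K$. Let $s=10\mathcal D$. We apply \eqref{eq:kernel} to $XP$ and use $|XP(y)|\le(1+t|x-y|)\|X\|_x\,g_P(y)$. For large $t$ and all $x\in\M$, this gives
\begin{equation}\label{eq:smooth}
\big\|v\mapsto XP(x+v/t)\big\|_{C^s(|v|\le3)}\le C\|X\|_x\,g_P^*(x).
\end{equation}

\noindent\underline{Step 2: Cutting up the group.} Fix a cell $Q$ with center $z$, and give $K$ the left-invariant metric $\rho(\kappa,\lambda)=\|\kappa-\lambda\|_z$. We claim that $K$ can be partitioned into sets $K_1,\dots,K_{n_Q}$ of measure $1/n_Q$ such that
\begin{equation}\label{eq:diam}
\operatorname{diam}_\rho(K_j\cup K_{j+1})\le8\tau\qquad(1\le j<n_Q).
\end{equation}
Let $J$ be the size of a maximal $(\eta/t)$-separated subset of $Kz$. The balls of radius $\eta/(2t)$ around its points are disjoint and lie in $Q$. Hence $\sigma(Q)\ge cJ(\eta/t)^d$, and $n_Q\ge cC_0\eta^dJ$. On the other hand, $\kappa\mapsto(\kappa,t\kappa z)$ embeds $(K,\rho)$ isometrically into a union of $J$ Euclidean balls of radius $\sqrt{\mathcal D}+1$. So $K$ is covered by $C_\tau J$ sets of diameter less than $\tau/2$, and the measure $b$ of an open $\rho$-ball of radius $\tau/2$ is at least $1/(C_\tau J)$. For large $C_0$ we obtain $b\ge2/n_Q$.

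Take a maximal $\tau$-separated subset of $K$. Each of its Voronoi regions has measure at least $b$ and lies within distance $\tau$ of its center. The graph that joins centers at distance less than $2\tau$ is connected, since $K$ is. The vertices of a finite connected graph can be listed so that consecutive ones are at graph distance at most $3$ \cite{Karaganis}. Run through the regions in this order, and cut them into consecutive sets $K_j$ of measure $1/n_Q$. Since $b\ge2/n_Q$, each $K_j\cup K_{j+1}$ lies in two consecutive regions. This proves \eqref{eq:diam}. \\

\noindent\underline{Step 3: An approximate design.} Label the points in $Q$ as $x_1,\dots,x_{n_Q}$. Moving them along their orbits, we may assume that $x_j=z+v_j/t$ with $|v_j|\le\eta$. For a function $\phi$ on $\{|v|\le3\}$, write
\[ \bar\phi=\frac1{n_Q}\sum_j\phi(v_j),\qquad S_l(\phi)=\sum_{j\le l}\big(\phi(v_j)-\bar\phi\big). \]
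By Lemma \ref{lem:steinitz} below, we may order the points so that $|S_l(\phi)|\le C\|\phi\|_{C^s}$ for all $l$ and $\phi$. Choose $\kappa_j\in K_j$ and put $y_j=\kappa_jx_j$. These points do not depend on $P$.

Given $P\in V$, let $\phi_\kappa(v)=P(\kappa(z+v/t))$. If $\rho(\kappa,\lambda)\le8\tau$ and $\tau$ is small, then $\lambda=e^X\kappa$ with $X\in\mathfrak k$ and $|X|\le C\tau$. The identity $\lambda z-\kappa z=(I+X/2+\cdots)X\kappa z$ then shows that $\|X\|_{\kappa z}\le C\tau$. Also
\[ \phi_\lambda(v)-\phi_\kappa(v)=\int_0^1XP\big(e^{aX}\kappa z+e^{aX}\kappa v/t\big)\,da, \]
where $|e^{aX}\kappa z-\kappa z|\le C\tau/t$. So \eqref{eq:temperate}, \eqref{eq:star} and \eqref{eq:smooth} give
\[ \|\phi_\lambda-\phi_\kappa\|_{C^s}\le C\tau g_P^*(\kappa z). \]
We have $S_0=S_{n_Q}=0$, and $\int_K\bar\phi_\kappa\,d\kappa=0$ because $P\in V$. Summation by parts therefore yields
\[ \sum_{j=1}^{n_Q}P(y_j)=\sum_{j=1}^{n_Q-1}S_j(\phi_{\kappa_j}-\phi_{\kappa_{j+1}})+\sum_{j=1}^{n_Q}n_Q\int_{K_j}(\bar\phi_{\kappa_j}-\bar\phi_\kappa)\,d\kappa. \]
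By \eqref{eq:diam}, the $j$-th term of each sum on the right is at most $C\tau g_P^*(y_j)$ in absolute value.

Next we compare sums with integrals. Every orbit in $Q$ contains a point $x$ with $|x-z|\le\eta/t$, and then $|\kappa x-y_j|\le3\eta/t$ for $\kappa\in K_j$. By \eqref{eq:temperate}, \eqref{eq:star} and \eqref{eq:smooth},
\[ g_P^*(y_j)\le Cg_P^*(\kappa x),\qquad g_P(\kappa x)\le2g_P(y_j)+C\eta\,g_P^*(\kappa x). \]
Integrate over $\kappa\in K_j$, sum over $j$, and integrate over the orbits in $Q$ with respect to $\sigma$. Then sum over all cells, using the hypothesis on $n_Q$. We find, now with all $n$ points,
\[ \frac1n\sum_{j=1}^ng_P^*(y_j)\le C\|P\|,\qquad \|P\|\le\frac8n\sum_{j=1}^ng_P(y_j)+C\eta\|P\|. \]
Consequently, if $\eta$ is small and $\|P\|=1$, then
\begin{equation}\label{eq:MZ}
\Big|\frac1n\sum_{j=1}^nP(y_j)\Big|\le C\tau,\qquad\frac1n\sum_{j=1}^ng_P(y_j)\ge\frac1{10},\qquad\frac1n\sum_{j=1}^ng^*_P(y_j)\le C.
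\end{equation}

\noindent\underline{Step 4: An exact design.} For $P\in V$, let $Y_j\in\mathfrak k$ represent the functional $X\mapsto XP(y_j)$ in the inner product of $\|\cdot\|_{y_j}$. Thus $\|Y_j\|_{y_j}=g_P(y_j)$. Put
\[ X_j=\frac{Y_j}{\max\{g_P(y_j),1/20\}},\qquad y_j(P)=e^{\eta X_j}y_j\in Kx_j. \]
The points $y_j(P)$ depend continuously on $P$. We have $\|X_j\|_{y_j}\le1$ and $X_jP(y_j)\ge g_P(y_j)-1/20$, so \eqref{eq:smooth} gives
\[ P(y_j(P))\ge P(y_j)+\eta\big(g_P(y_j)-1/20\big)-C\eta^2g_P^*(y_j). \]
If $\|P\|=1$, it follows from \eqref{eq:MZ} that
\[ \frac1n\sum_{j=1}^nP(y_j(P))\ge-C\tau+\frac\eta{20}-C\eta^2, \]
which is positive when $\eta$ and then $\tau$ are small enough. Define $F\colon V\to V$ by $\langle F(P),P'\rangle_{L^2}=\sum_jP'(y_j(P))$ for all $P'\in V$. This map is continuous, and $\langle F(P),P\rangle_{L^2}>0$ whenever $\|P\|=1$. By Brouwer's theorem, $F$ vanishes at some $P$. The points $y_j(P)$ are as required.
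\end{proof}

It remains to prove the rearrangement lemma. It is an infinite-dimensional Steinitz lemma of the kind found by Banaszczyk \cite{Banaszczyk}. We give a short proof, which combines a weak form of Beck's balancing theorem \cite{Beck} with Chobanyan's transference argument \cite{Chobanyan}.

\begin{lemma}\label{lem:steinitz}
Let $s=10\mathcal D$. Any points $v_1,\dots,v_n$ in the unit ball of $\RD$ can be ordered so that, for all $l$ and $\phi$,
\[ \Big|\sum_{j\le l}\phi(v_j)-\frac ln\sum_{j\le n}\phi(v_j)\Big|\le C_{\mathcal D}\|\phi\|_{C^s(|v|\le3)}. \]
\end{lemma}
\begin{proof}
List the sine and cosine basis of the torus $(\mathbb R/2\pi\mathbb Z)^{\mathcal D}$ by increasing frequency as $f_1,f_2,\dots$. Multiplying by a cutoff, we can write $\phi=\sum_ic_if_i$ on the unit ball with $|c_i|\le Ci^{-10}\|\phi\|_{C^s}$. Let $w_j$ be the sequence with entries $w_j(i)=\frac12\big(f_i(v_j)-\frac1n\sum_af_i(v_a)\big)\in[-1,1]$, so that $\sum_jw_j=0$. It suffices to order the $w_j$ so that their partial sums are bounded in the norm $\|w\|_*=\sup_ii^{-8}|w(i)|$.

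We first show that, for any given order, there are signs for which all signed partial sums have norm at most an absolute constant $C$. Let $a_1=256$ and $a_{r+1}=a_r^2$. A block of level $0$ is a single $w_j$. A block of level $r\ge1$ is a signed sum of at most $(a_1\cdots a_r)^2\le a_r^4$ of the $w_j$, with distinct indices, whose first $a_r$ entries are at most $a_r^{-5}$ in absolute value. Suppose we have $a_r^2$ disjoint blocks of level $r-1$. Since $2^{a_r^2}>(2a_r^9+1)^{a_r}$, two different subfamilies have sums that agree to within $a_r^{-5}$ in the first $a_r$ entries. Their difference merges a nonempty subfamily, with signs, into one block of level $r$.

Now insert $w_1,w_2,\dots$ one at a time, and perform such a merge whenever $a_r^2$ blocks of level $r-1$ are present. After $l$ insertions, the blocks partition $\{1,\dots,l\}$, and fewer than $a_{r+1}^2$ of them have level $r$. Later merges only change the overall sign of a block. So with the signs obtained at the end, the $l$-th partial sum is a signed sum of the blocks present at time $l$. Let $R\ge1$ be least with $a_R\ge i$. The $i$-th entry of this partial sum is then bounded by
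\[ \sum_{0\le r<R}a_{r+1}^4+\sum_{r\ge R}a_{r+1}^2a_r^{-5}\le2a_R^4+1\le Ci^8. \]

Finally, choose the order that minimizes $S=\max_l\|\sum_{j\le l}w_j\|_*$, and take signs $\epsilon_j$ as above. List the terms with sign $+$ in their order, followed by the terms with sign $-$ in reverse order. Every new partial sum has the form $\pm\frac12\sum_{j\le l}(w_j\pm\epsilon_jw_j)$. Minimality gives $S\le(S+C)/2$, so $S\le C$.
\end{proof}

\section{The minimal-affinity graph Laplacian and its spectrum}
The designs above are defined through the unknown eigenfunctions of $\M$. We now replace them by a rule that uses the data. Fix a smooth invariant function $\chi\colon\M\to[0,1]$, and define the total affinity
\[ \mathcal E(\mu)=\iint\chi(x)\chi(y)W(x,y)\,d\mu(x)\,d\mu(y). \]
Let $\mu_*$ be any minimizer of $\mathcal E$ among unweighted augmentations of size $m$. The main case is $\chi=1$, and the cutoff is only there to discard the vicinity of non-free orbits when necessary. For $\chi=1$ and $m=1$, the rule is
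\[ \min_{\kappa_1,\dots,\kappa_N\in K}\ \sum_{i,j=1}^N\exp\big(-|\kappa_ix_i-\kappa_jx_j|^2/\eps\big). \]
Let $\theta_1(\mu)\ge\theta_2(\mu)\ge\cdots$ be the nonzero eigenvalues of $I-\frac\eps4\LL_\mu$ on $L^2(\mu)$, followed by zeros if there are finitely many. The numbers $1-\theta_j(\mu_K)$ are the eigenvalues of $L_N$, which \cite[Theorem 4.1]{HK} obtains from one matrix for each irreducible representation of $K$.

\begin{theorem}\label{thm:rep}
Let $p=p(\operatorname{supp}\chi)$, and let $\Omega$ be a compact invariant set in the interior of $\{\chi=1\}$. For every integer $A\ge1$ there are $c,C>0$ such that, if
\[ \eps\le c,\qquad Nh^{p+1}\ge1,\qquad Nm\ge CT^d, \]
then with probability at least $1-Ce^{-c/\sqrt h}$ every minimizer $\mu_*$ satisfies the following.
\begin{enumerate}
\item[(a)] For all $f$, we have $\sup_\Omega|\LL_{\mu_*}f-\LL_{\mu_K}f|\le C\eps^A\|f\|_{C^{2A+2}}$.
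\item[(b)] If $\chi=1$, then $\sup_{j\ge1}|\theta_j(\mu_*)-\theta_j(\mu_K)|\le C\eps^A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A'$ be a large integer, to be chosen in terms of $A$ and $d$. For a signed measure $\nu$, write $\|\nu\|_W^2=\iint W\,d\nu\,d\nu$. \\

\noindent\underline{Step 1: A good competitor.} By Lemma \ref{lem:gauss} below, there is $t=C_1T$ such that each function $\chi W(x,\cdot)$ is uniformly within $C\eps^{A'}$ of an element of $\Pi_t$. Fix an $(\eta/t)$-partition. It has $O(t^d)$ cells. Applying \eqref{eq:tube} to a small neighborhood of $\operatorname{supp}\chi$, we see that each cell meeting $\operatorname{supp}\chi$ has $N\sigma(Q)\ge cNt^{-p}\ge h^{-1/2}$. By Chernoff's inequality, with the stated probability each such cell contains between $N\sigma(Q)/2$ and $2N\sigma(Q)$ samples.

List every sample in these cells $m$ times. In each remaining cell, ignore the samples and list $\lceil Nm\sigma(Q)\rceil$ auxiliary points instead. Note that $Nm\sigma(Q)\ge1$ if the constant in the hypothesis on $Nm$ is large. Every cell now has between $Nm\sigma(Q)/2$ and $2Nm\sigma(Q)$ listed points, so Theorem \ref{thm:design} applies. Let $\mu$ be the unweighted augmentation that uses the resulting group elements for the listed samples, and arbitrary ones for the ignored samples. Since $\chi$ vanishes on the orbits of all ignored and auxiliary points,
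\[ \sup_{x\in\M}\Big|\int\chi(y)W(x,y)\,d(\mu-\mu_K)(y)\Big|\le C\eps^{A'}. \]
In particular, $\|\chi(\mu-\mu_K)\|_W^2\le C\eps^{A'}$. \\

\noindent\underline{Step 2: Passing to the minimizer.} The function $x\mapsto\chi(x)\int\chi(y)W(x,y)\,d\mu_K(y)$ is invariant, so all augmentations give it the same integral. Hence every augmentation satisfies
\[ \|\chi(\mu-\mu_K)\|_W^2=\mathcal E(\mu)-\mathcal E(\mu_K), \]
which is an analogue of Stolarsky's invariance principle \cite{Stolarsky}. By Step 1, the measure $\nu=\chi(\mu_*-\mu_K)$ therefore has $\|\nu\|_W^2\le C\eps^{A'}$.

Let $F(w)$ be a polynomial times $e^{-l|w|^2}$, with $l\ge1$. We claim that
\begin{equation}\label{eq:interp}
\sup_{z\in\RD}\Big|\int F\Big(\frac{y-z}h\Big)\,d\nu(y)\Big|\le C_F\|\nu\|_W^{1/l}.
\end{equation}
Indeed, $\|\nu\|_W^2=c\int|\hat\nu(\xi/h)|^2e^{-|\xi|^2/4}d\xi$ and $|\hat\nu|\le2$. So the left side of \eqref{eq:interp} is at most
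\[ C\int\Big(|\hat\nu(\xi/h)|^2e^{-|\xi|^2/4}\Big)^{1/(2l)}\,e^{|\xi|^2/(8l)}|\hat F(\xi)|\,d\xi. \]
As $\hat F$ is a polynomial times $e^{-|\xi|^2/(4l)}$, H\"older's inequality proves the claim.

Taking $l=1$ shows that $|M_\alpha^{\mu_*}-M_\alpha^{\mu_K}|\le Ch^{-d}(h^{A'}+e^{-c/\eps})$ on $\Omega$ for $|\alpha|\le2A+2$. The exponential term accounts for the region where $\chi\ne1$. Part (a) now follows from Lemma \ref{lem:conc}(a), \eqref{eq:classical} and \eqref{eq:compare}. \\

\noindent\underline{Step 3: The spectrum.} Let $\chi=1$. Let $\psi_y=W(y,\cdot)$, a unit vector in the reproducing kernel Hilbert space $\mathcal H_W$ of $W$. For a signed measure $\omega$, put $\Sigma[\omega]=\int\psi_y\otimes\psi_y\,d\omega(y)$. Its Hilbert--Schmidt norm satisfies
\[ \|\Sigma[\omega]\|_{\mathrm{HS}}^2=\iint W^2\,d\omega\,d\omega\le|\omega|(\M)^2. \]
The map $S\colon\mathcal H_W\to L^2(\mu)$ given by $Sg=g/\sqrt{u_\mu}$ has $SS^*=D^{-1/2}WD^{-1/2}$ and $S^*S=\Sigma[\mu/u_\mu]$. Thus the $\theta_j(\mu)$ are the eigenvalues of $\Sigma[\mu/u_\mu]$.

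Write $u=u_{\mu_K}$. Lemma \ref{lem:conc}(a) gives $u=a_0h^d(1+O(h^{1/4}))$ on $\M$. A truncated geometric series then yields, for any fixed $J$,
\[ \frac1u=\sum_{i<J}b_iu^i+O(h^{J/4-d}),\qquad |b_i|\le Ch^{-dJ}. \]
For each $x$, the function $y\mapsto W(x,y)^2u(y)^i$ is an average of functions $\beta e^{-(i+2)|y-z|^2/\eps}$ with $0<\beta\le1$ and $z\in\RD$. Since $u\le1$, it follows from \eqref{eq:interp} that $\|\Sigma[u^i\nu]\|^2_{\mathrm{HS}}\le C\|\nu\|_W^{1/(i+2)}$. Also $|u_{\mu_*}-u|\le C\|\nu\|_W$. Altogether,
\[ \big\|\Sigma[\mu_*/u_{\mu_*}]-\Sigma[\mu_K/u]\big\|_{\mathrm{HS}}\le C\big(h^{A'-2d}+h^{J/4-d}+h^{A'/(2J+2)-dJ}\big). \]
Choose $J$ and then $A'$ so that this is $O(\eps^A)$. Weyl's inequality gives (b).
\end{proof}

\begin{lemma}\label{lem:gauss}
For every integer $A'\ge1$ there are $C_1,C$ such that, for small $\eps$ and every $x\in\M$, some $P\in\Pi_{C_1T}$ satisfies $\|\chi W(x,\cdot)-P\|_\infty\le C\eps^{A'}$.
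\end{lemma}
\begin{proof}
We run the heat equation backwards, approximately. Use rescaled normal coordinates $y=\exp_x(hw)$ in a chart of fixed small radius, so that $|x-y|^2\ge\eps|w|^2/2$. Taylor expansion in $h$ gives
\[ \chi(y)W(x,y)\sim\sum_{j\ge0}h^jp_j(w)e^{-|w|^2},\qquad \eps\Delta_\M\sim\Delta_0+\sum_{j\ge1}h^j\mathcal A_j. \]
Here the $p_j$ are polynomials, $\Delta_0=-\sum_i\partial_{w_i}^2$, and the $\mathcal A_j$ are differential operators with polynomial coefficients. After $J$ terms, the first remainder is bounded by $h^Je^{-|w|^2/2}$ times a polynomial in $|w|$. The coefficients of the second remainder are bounded by $h^J$ times a polynomial. All bounds are uniform in $x$.

For $a\in[1/8,1/4]$, we solve successively
\[ (\partial_a+\Delta_0)U_j=-\sum_{i=1}^j\mathcal A_iU_{j-i},\qquad U_j(1/4,w)=p_j(w)e^{-|w|^2}. \]
We seek solutions whose Fourier transform in $w$ is $\pi_j(a,\xi)e^{-a|\xi|^2}$ with $\pi_j$ a polynomial. The $\mathcal A_i$ preserve this class, and the problem prescribes $\partial_a\pi_j$ and $\pi_j(1/4,\cdot)$ as polynomials. So a solution exists, and $U_j$ is a polynomial in $w$ with bounded coefficients times $e^{-|w|^2/(4a)}$.

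Let $U$ be $\sum_{j<2A'}h^jU_j$ multiplied by a fixed cutoff for the chart. Uniformly on $\M$,
\[ U=O(1),\qquad(\partial_a+\eps\Delta_\M)U=O(\eps^{A'}),\qquad U(1/4)=\chi W(x,\cdot)+O(\eps^{A'}). \]
Duhamel's formula and the maximum principle give $\chi W(x,\cdot)=e^{-\eps\Delta_\M/8}U(1/8)+O(\eps^{A'})$. Let $P$ be the orthogonal projection of the main term onto $\Pi_t$, with $t=C_1T$. The discarded part has supremum norm at most
\[ \|e^{-\eps\Delta_\M/16}\|_{L^2\to L^\infty}\,e^{-\eps t^2/16}\,\|U(1/8)\|_{L^2}\le C\eps^{C_1^2/16-d/4}, \]
which is $O(\eps^{A'})$ for large $C_1$.
\end{proof}

\section{The optimal rate of convergence to the Laplace--Beltrami operator}
We can now state the main result. As usual, $O_{\mathbb P}$ denotes a bound in probability as $N\to\infty$.

\begin{theorem}\label{thm:rate}
Let $m=m_N$ be any sequence of positive integers, and let $r_N$ be given by \eqref{eq:rate}.
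\begin{enumerate}
\item[(a)] For a suitable fixed $\chi$ and $\eps=Cr_N$ with $C$ large, the minimizers satisfy $\Err(\mu_*)=O_{\mathbb P}(r_N)$. If the action is free, or if $k\le5$, one can take $\chi=1$.
\item[(b)] Let $\eps=\eps_N>0$ be any deterministic sequence, and let $\delta_N=o(r_N)$. With probability tending to $1$, every augmentation $\mu$ of size $m$ has $\Err(\mu)>\delta_N$. This also holds for $m=\infty$, with $r_N=N^{-2/(q+6)}$.
\end{enumerate}
In particular, the rate $N^{-2/(q+6)}$ is attainable with $m=1$ if and only if $k\le5$.
\end{theorem}
\begin{proof}
The last sentence follows from (a) and (b), because $N^{-2/d}\log N=O(N^{-2/(q+6)})$ exactly when $d<q+6$. We prove (a) in Step 1 and (b) in Steps 2 and 3. \\

\noindent\underline{Step 1: The upper bound.} Choose a compact invariant $\Omega\subseteq\M'$ with $\sigma(\Omega)>0.9$. Take $\chi$ supported in $\M'$ and equal to $1$ near $\Omega$, or take $\chi=1$ if the action is free or $k\le5$. In all cases $p+1\le q+6$. The choice of $\eps$ gives $Nh^{q+6}\ge1$, and it makes $Nm/T^d$ as large as we wish. So Theorem \ref{thm:rep} applies with $A=1$. With probability tending to $1$, we get $e_{\mu_*}\le e_{\mu_K}+C\eps$ on $\Omega$, and $\Omega$ contains at least $3N/4$ samples.

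For every measure $\mu$ and $\lambda\in K$, we have
\begin{equation}\label{eq:equiv}
(\LL_{\lambda_\#\mu}f-\Delta_\M f)(x)=\big(\LL_\mu(f\circ\lambda)-\Delta_\M(f\circ\lambda)\big)(\lambda^{-1}x),
\end{equation}
where $\lambda_\#$ denotes pushforward. As $\mu_K$ is invariant, the supremum over $\kappa$ in $e_{\mu_K}$ can be dropped. Lemma \ref{lem:conc}(b), \eqref{eq:compare} and \eqref{eq:classical} now give
\[ e_{\mu_K}(x_1)=O_{\mathbb P}\big(\eps+(Nh^{q+2})^{-1/2}\big)=O_{\mathbb P}(\eps). \]
This holds first conditionally on $x_1\in\M'$, and then unconditionally by dominated convergence. By exchangeability and Markov's inequality, the probability that $e_{\mu_K}(x_i)>a\eps$ for more than $N/4$ indices is at most $4\,\mathbb P[e_{\mu_K}(x_1)>a\eps]$. Taking $a$ large proves (a). \\

\noindent\underline{Step 2: Two deterministic inequalities.} We claim that every augmentation $\mu$ satisfies, for all $x\in\M$,
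\begin{equation}\label{eq:det}
e_\mu(x)\ge c\min\{1,\eps\},\qquad e_\mu(x)\ge e_{\mu_K}(x).
\end{equation}
For the first, let $f(y)=|y-x|^2$, cut off outside a ball containing $\M$. Then $\Delta_\M f(x)=-2d$ and $\Delta_\M(f^2)(x)=0$. Jensen's inequality gives $|\LL_\mu(f^2)(x)|\ge\frac\eps4(\LL_\mu f(x))^2$. So either the error on $f$ is at least $d$, or the error on $f^2$ is at least $d^2\eps/4$.

The second is an averaging argument in the manner of the Hunt--Stein theorem. Since $\int_K\lambda_\#\mu\,d\lambda=\mu_K$,
\[ (\LL_{\mu_K}f-\Delta_\M f)(x)=\int_K\frac{u_{\lambda_\#\mu}(x)}{u_{\mu_K}(x)}\,(\LL_{\lambda_\#\mu}f-\Delta_\M f)(x)\,d\lambda. \]
The weights are positive and integrate to $1$, so the claim follows from \eqref{eq:equiv}. \\

\noindent\underline{Step 3: The lower bound.} Suppose that, along a subsequence, some augmentation of size $m$ has $\Err(\mu)\le\delta_N$ with probability bounded away from $0$. Since $\delta_N\to0$, the first inequality in \eqref{eq:det} gives $\eps=O(\delta_N)$. The second, together with exchangeability, shows that $\mathbb P[e_{\mu_K}(x_1)\le\delta_N]$ is bounded away from $0$. By Lemma \ref{lem:variance} below, $(Nh^{q+2})^{-1/2}=O(\delta_N)$. Therefore
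\[ N^{-2/(q+6)}\le\max\big\{\eps,(Nh^{q+2})^{-1/2}\big\}=O(\delta_N), \]
which is a contradiction if $m=\infty$. If $m$ is finite, we note that $\eps\to0$ and $Nh^{q+2}\to\infty$. Lemma \ref{lem:count} below then gives $Nm\ge cT^d$, and hence $(Nm)^{-2/d}\log(Nm)\le C\eps$. So $r_N=O(\delta_N)$, again a contradiction.
\end{proof}

The first of the two remaining lemmas shows that the variance term of \cite{HK} is really present.

\begin{lemma}\label{lem:variance}
Suppose that $\eps\to0$ and $\delta_N=o\big(\min\{1,(Nh^{q+2})^{-1/2}\}\big)$ along a sequence $N\to\infty$. Then $\mathbb P[e_{\mu_K}(x_1)\le\delta_N]\to0$.
\end{lemma}
\begin{proof}
By dominated convergence, we may condition on $x_1=x\in\M'$ and let constants depend on $x$. Since $\M'/K$ is a manifold of dimension $q\ge1$, there is a smooth invariant function $\phi$ on $\M$ with $\phi(x)=0$ and $|\nabla_\M\phi(x)|=1$. Extend it to $\RD$ with compact support. Put
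\[ G(y)=h^{-k}\int_KW(x,\kappa y)\,d\kappa,\qquad \Lambda=Nh^q. \]
We have $G\le C$ by \eqref{eq:tube}, and $\int|\phi|^iG\,d\sigma\le Ch^{q+i}$ for $i=0,1,2$. Moreover $G\ge c_R>0$ on $KB(x,Rh)$ for each fixed $R$, because a ball of radius $h$ in $K$ has measure at least $ch^k$. Passing to subsequences, we may assume that $\Lambda\to0$ or that $\Lambda\ge\Lambda_0>0$.

If $\Lambda\to0$, then $\sum_jG(x_j)\ge G(x)\ge c$ gives $\mathbb E|\LL_{\mu_K}(\phi^2)(x)|\le C\Lambda\to0$. Since $\Delta_\M(\phi^2)(x)=-2$, the conclusion follows.

Now let $\Lambda\ge\Lambda_0$. With $\xi_j=\big(\phi(x_j)/h+h\Delta_\M\phi(x)/4\big)G(x_j)$, we have
\[ \LL_{\mu_K}\phi(x)-\Delta_\M\phi(x)=-\frac4h\,\frac{\sum_j\xi_j}{\sum_jG(x_j)}. \]
The denominator is $O_{\mathbb P}(\Lambda)$, and $h\delta_N=o(\Lambda^{-1/2})$. So it suffices to show that $\mathbb P[|\sum_j\xi_j|\le\gamma_N\sqrt\Lambda]\to0$ whenever $\gamma_N\to0$.

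Fix $R\ge8$, and put $y_0=\exp_x(\frac12Rh\nabla_\M\phi(x))$ and $b=c_R/8$. For small $h$, we have $\phi\ge h$ on $KB(y_0,Rh/4)$, and so $\xi_j\ge4b$ if $x_j$ lies in this set. By \eqref{eq:tube}, the set has measure at least $c(Rh)^q$, with $c$ independent of $R$. On the other hand, $\mathbb E|\xi_j|\to0$ for $j\ge2$. Hence, for small $h$, no interval of length $b$ contains $\xi_j$ with probability above $1-c(Rh)^q$.

The Kolmogorov--Rogozin inequality \cite{Rogozin} states the following. If each of $n$ independent variables lies in any interval of length $b$ with probability at most $1-\beta$, then their sum does so with probability at most $C/\sqrt{n\beta}$, for an absolute constant $C$. Applied to $\xi_2,\dots,\xi_N$, it gives
\[ \mathbb P\Big[\Big|\sum_j\xi_j\Big|\le\gamma_N\sqrt\Lambda\Big]\le\frac{C(1+\gamma_N\sqrt\Lambda/b)}{\sqrt{R^q\Lambda}}\le\frac{C}{\sqrt{R^q\Lambda_0}}+o(1). \]
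Letting $R\to\infty$ finishes the proof.
\end{proof}

The last lemma is a converse to Theorem \ref{thm:rep}. With fewer than $cT^d$ vertices, the graph Laplacian is not even consistent. The proof ends with a rank argument, like the Fisher bound for designs \cite{DGS}, and with an eigenvalue estimate for Gaussian matrices of the type in \cite{NW}.

\begin{lemma}\label{lem:count}
There is $c>0$ with the following property. If $\eps\to0$ and $Nh^{q+2}\ge1$, then with probability tending to $1$, every augmentation $\mu$ with $\Err(\mu)\le1$ has at least $cT^d$ points in its support.
\end{lemma}
\begin{proof}
Let $n<\infty$ be the size of the support. \\

\noindent\underline{Step 1: A large set where $u_\mu$ is flat.} Fix a compact invariant $\Omega\subseteq\M'$ with $\sigma(\Omega)>0.9$. Put $\varrho=h^{1+1/(q+1)}$, so that $N\varrho^{q+1}\ge1$. Apply Lemma \ref{lem:conc}(a) with $\alpha=0$ at the two scales $h$ and $\varrho$. With probability tending to $1$, the set $\Omega$ contains at least $3N/4$ samples, and for all $x\in\Omega$,
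\[ u_{\mu_K}(x)\ge ch^d,\qquad \mu_K(B(x,2\varrho))\le C\varrho^d. \]
The rest of the argument is deterministic.

Let $S$ be the union of the orbits $Kx_i\subseteq\Omega$ with $e_\mu(x_i)\le1$. Then $\mu_K(S)\ge1/4$, so a maximal $2\varrho$-separated subset of $S$ has at least $c\varrho^{-d}$ points. Hence the $\varrho$-neighborhood $S'$ of $S$ in $\M$ has $\sigma(S')\ge c$.

Applying $\LL_\mu$ to the coordinate functions gives $-2\nabla\log u_\mu$, with the gradient taken in $\RD$. So $|\nabla\log u_\mu|\le C$ on $S$. The orbits are connected and have bounded intrinsic diameter, so $u_\mu$ varies by a bounded factor on each orbit in $S$. Its average over an orbit is $u_{\mu_K}$. Therefore
\begin{equation}\label{eq:flat}
u_\mu\ge ch^d\quad\text{and}\quad|\nabla u_\mu|\le Cu_\mu\qquad\text{on }S.
\end{equation}

\noindent\underline{Step 2: A ball where $u_\mu$ is almost constant.} Put $R^2=\gamma\log(1/h)$ and $L=8\sqrt d$, with $\gamma>0$ to be chosen. Until it is chosen, constants do not depend on $\gamma$. There is a point $x_0\in\M$ such that
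\[ \sigma(S'\cap B(x_0,Rh))\ge c(Rh)^d,\qquad \int e^{-|x_0-y|^2/(2\eps)}d\mu(y)\le Ch^d, \]
and such that $B(x_0,LRh)$ contains at most $Cn(Rh)^d$ atoms of $\mu$. To see this, draw $x_0$ from $\sigma$. The first quantity has mean at least $c(Rh)^d$ and never exceeds $C(Rh)^d$, so the first condition holds with probability bounded below. By Markov's inequality, the other two fail with arbitrarily small probability if $C$ is large.

Let $\nu$ be the image of $h^{-d}\mu$ under $y\mapsto(y-x_0)/h$, so that $\int e^{-|w|^2/2}d\nu\le C$. The function
\[ U(z)=h^{-d}u_\mu(x_0+hz)=\int e^{-(z-w)\cdot(z-w)}d\nu(w) \]
is entire on $\mathbb C^{\mathcal D}$ and satisfies $|U(z)|\le Ce^{|z|^2}$. By Cauchy's estimates, its first and second derivatives are at most $Ce^{2|z|^2}$.

Let $\mathbb B$ be the closed ball of radius $R$ in $T_{x_0}\M\cong\mathbb R^d$. Rescaling $S'\cap B(x_0,Rh)$ and projecting it onto $T_{x_0}\M$ gives a set $E\subseteq\mathbb B$ of Lebesgue measure at least $cR^d$. Each point of $E$ is within $CR^2h+\varrho/h\le2h^{1/(q+1)}$ of a rescaled point of $S$. By \eqref{eq:flat}, if $\gamma$ is small, then
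\[ U\ge c\quad\text{and}\quad|\nabla U|\le Ce^{CR^2}h^{1/(q+1)}\qquad\text{on }E. \]

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that a real polynomial $P$ of degree $J$ on $\mathbb R^d$ satisfies $\sup_{\mathbb B}|P|\le(4d\,\mathrm{vol}(\mathbb B)/\mathrm{vol}(E))^J\sup_E|P|$. Here the base is at most a constant $\Theta\ge4$. Let $F$ be a first partial derivative of $U$, restricted to $T_{x_0}\M$. By Cauchy's estimates at radius $2\Theta R$, its Taylor polynomial of degree $J$ approximates it on $\mathbb B$ to within $Ce^{CR^2}(2\Theta)^{-J}$. Hence
\[ \sup_{\mathbb B}|F|\le Ce^{CR^2}\big(\Theta^Jh^{1/(q+1)}+2^{-J}\big). \]
Take the largest $J$ with $\Theta^J\le h^{-1/(2q+2)}$. The right side is then at most $Ce^{CR^2}h^\beta$ for a constant $\beta>0$. Since $e^{R^2}=h^{-\gamma}$, we can now fix $\gamma$ so small that, for small $h$ and some number $a\ge c$,
\begin{equation}\label{eq:const}
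|U-a|\le e^{-16dR^2}\qquad\text{on }\mathbb B.
\end{equation}

\noindent\underline{Step 3: Counting the atoms.} Let $z_1,z_2,\dots$ be the points of $R^{-1}\mathbb Z^d$ in $\mathbb B$. Their number is of order $R^{2d}$. The matrix
\[ H_{ij}=\int_{|w|<LR}e^{-|z_i-w|^2/2}\,e^{-|z_j-w|^2/2}\,d\nu(w) \]
has rank at most $Cn(Rh)^d$. With $\bar z=(z_i+z_j)/2$, the integrand equals $e^{-|z_i-z_j|^2/4}e^{-|\bar z-w|^2}$. For $|w|\ge LR$ we have $|\bar z-w|^2\ge\frac34|w|^2\ge\frac12|w|^2+16dR^2$. So \eqref{eq:const} gives
\[ H_{ij}=a\,e^{-|z_i-z_j|^2/4}+O(e^{-16dR^2}). \]
For any real vector $(b_j)$,
\[ \sum_{i,j}b_ib_je^{-|z_i-z_j|^2/4}=\pi^{-d/2}\int_{\mathbb R^d}\Big|\sum_jb_je^{\mathrm i\xi\cdot z_j}\Big|^2e^{-|\xi|^2}d\xi\ge e^{-\pi^2dR^2}\sum_jb_j^2. \]
Here we restricted the integral to $[-\pi R,\pi R]^d$, where the exponentials are orthogonal. The error matrix has norm $O(R^{2d}e^{-16dR^2})$, and $\pi^2<16$. Thus $H$ is nonsingular for small $h$. We conclude that $n(Rh)^d\ge cR^{2d}$, that is, $n\ge cT^d$.
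\end{proof}

\section{Concluding remarks}
We have determined the optimal convergence rate of the augmented graph Laplacian for every number of points per orbit. Theorem \ref{thm:rate} shows that the $K$-invariant graph Laplacian has the best rate among all augmentations. Theorem \ref{thm:rep} and Lemma \ref{lem:count} show that order $(\eps^{-1}\log(1/\eps))^{d/2}$ vertices are necessary and sufficient to reproduce it. At the optimal bandwidth, the samples already supply this many vertices exactly when $\dim K\le5$.

Three directions remain open. First, our results concern the size of the graph and not the time needed to find it. Minimizing $\mathcal E$ is a nonconvex problem. The proof only needs a value within $\eps^{A'}$ of the minimum, but we have not shown that an efficient algorithm reaches one. Second, the lower bound applies to augmentations, which keep the Gaussian kernel and give each orbit the same total mass. It is not a minimax bound over all estimators of $\Delta_\M$. Third, both the construction and the counting argument use that $K$ is connected, and it would be interesting to treat groups with many components, such as permutation groups.

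\end{document}
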